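# On the rate of an anchored forward-reflected-backward method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case residual of the last iterate of Nakajo's anchored forward-reflected-backward method in a 2-uniformly convex and uniformly smooth Banach space. The step is constant, the anchoring weights $\alpha_n$ are nonincreasing, and the method starts at the anchor. For $\alpha_n=n^{-\gamma}$, $0<\gamma\le1$, the residual is $O(n^{-\min\{\gamma,1-\gamma\}})$. If the space fails to have type $r$ for some $r<2$, as $L_p[0,1]$ does for $1<p<2$, this order is exact. In such spaces the weights $1/n$ give no uniform rate, no nonincreasing weights give $o(n^{-1/2})$, and the residual tends to zero uniformly if and only if the weights satisfy Halpern's slow variation condition.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 46B07.

*Key words and phrases.* Forward-reflected-backward method, Halpern iteration, worst-case residual, 2-uniformly convex Banach spaces.

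## 1. Introduction

In what follows, $E\ne\{0\}$ is a 2-uniformly convex and uniformly smooth real Banach space, $J$ is its duality mapping and $c$ is the constant of Theorem 2.1. Let $A\subset E\times E^*$ be maximal monotone, let $B$ be monotone and $L$-Lipschitz, and put $J_\lambda^A=(J+\lambda A)^{-1}J$. To find a zero of $A+B$, Nakajo [12] added an anchor $u$ to the method of Malitsky and Tam [10]. With a constant step $0<\lambda<c/(2L)$ and the anchor as starting point, his method is

$$
\begin{cases}x_0=x_1=u,\\
x_{n+1}=J^A_\lambda J^{-1}\big(Jx_n-\lambda(2Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\big).\end{cases}\tag{1}
$$

He proved strong convergence assuming only $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$ for the weights. His condition (I) on the operators is formulated through the residual

$$r_n=\|x_n-J^A_\lambda J^{-1}(Jx_n-\lambda Bx_n)\|.$$

We ask how fast $r_n$ decreases, and which weights should be used.

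The known results suggest weights of order $1/n$. With such weights, Halpern's iteration [6] for a nonexpansive mapping has residual $O(1/n)$ in every normed space [16]. In a Hilbert space, (1) with $B=0$ reduces to this iteration, and $r_n=O(1/n)$ for $\alpha_n=1/n$ by Lieder [9]. In Hilbert spaces the same order is known for anchored extragradient and single-call methods closely related to (1); see [4, 5, 17, 19, 23].

Less is known in Banach spaces. For the method without an anchor, Izuchukwu, Reich and Shehu [8] proved $\min_{j\le n}\|x_{j+1}-x_j\|=O(n^{-1/2})$, and Huang, Peng and Tang [7] obtained linear convergence under a form of strong monotonicity. Cai et al. [3] showed that some optimistic methods without an anchor have no uniform last-iterate rate for games on simplices. We know of no earlier last-iterate rate for (1) with merely monotone operators in a Banach space.

In this paper, we show that the Hilbert space picture breaks down. Let $W_n$ be the supremum of $r_n$ over the normalized problems of Section 2, and let the weights be nonincreasing with limit $0$. For $\alpha_n=n^{-1/2}$ we prove $W_n=O(n^{-1/2})$ in every $E$. For the lower estimates we assume:

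**(P)** $E$ fails to have Rademacher type $r$ for some $r<2$.

This holds for $\ell_p$, $L_p[0,1]$ and the Schatten class $S_p$ with $1<p<2$, and it is unaffected by renorming. Under (P) we prove the following.

- If $\alpha_n=n^{-\gamma}$ with $0<\gamma\le1$, then $W_n$ has exact order $n^{-\min\{\gamma,1-\gamma\}}$. In particular, $\inf_nW_{n}>0$ along a tail of $\mathbb N$ for $\alpha_n=1/n$.
- $W_n\to0$ if and only if
$$\alpha_{n+\lceil1/\alpha_n\rceil}/\alpha_n\to1.\tag{H}$$
- No nonincreasing weights give $W_n=o(n^{-1/2})$. If the weights may depend on a prescribed index $N$, the best order of $W_N$ is $(\log N)/N$.

Condition (H) is essentially the hypothesis of Halpern's original theorem [6], which Wittmann [21] showed to be unnecessary for nonexpansive mappings in Hilbert spaces. In $L_p[0,1]$, $1<p<2$, the three statements also hold for $\|Bx_n\|$, with $A=0$ and $B$ inverse-strongly-monotone. We do not decide the exact rates in non-Hilbert spaces that fail (P).

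The upper estimate combines the energy of [10, 12] with the classical comparison with regularized solutions [1, 2, 6]; see also [5]. The main work is the lower estimate. We construct a curve on the unit sphere of $L_p$ that can be traversed at exponentially growing speed without violating monotonicity. The decrease of the weights supplies energy to a slow motion along this curve, which then speeds up until a single step carries a fixed fraction of its amplitude. The picture is reminiscent of energy cascades in fluid models [18]. Recovering an operator from finitely many values is a standard device in performance estimation [15].

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and

$$2\langle y-z,Jx-Jy\rangle=\phi(z,x)-\phi(z,y)-\phi(y,x).\tag{2}$$

The next result is due to Xu [22]; see [12, Theorems 2.1 and 2.2].

**Theorem 2.1.** *There is $c\in(0,1]$ such that $c\|x-y\|^2\le\phi(x,y)$ and $c\|x-y\|^2\le\langle x-y,Jx-Jy\rangle$ for all $x,y\in E$.*

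If $A$ is maximal monotone, $J+\lambda A$ is onto [13]. By Theorem 2.1, its inverse is $(1/c)$-Lipschitz. We also use that $J$ is uniformly continuous on bounded sets.

**Theorem 2.2** (Maurey and Pisier [11]). *If $E$ satisfies* (P), *there is $p\in(1,2)$ such that every finite-dimensional subspace of an $L_p$ space embeds into $E$ with distortion arbitrarily close to $1$.*

Here $p$ is the supremum of the types of $E$, which exceeds $1$ by uniform convexity.

A mapping $\Psi$ in a Hilbert space is firmly nonexpansive if $(x-y,\Psi x-\Psi y)\ge|\Psi x-\Psi y|^2$, that is, if $2\Psi-I$ is nonexpansive. The Kirszbraun–Valentine theorem [20] therefore gives the following.

**Theorem 2.3.** *A firmly nonexpansive mapping of a subset of a Hilbert space into that space has a firmly nonexpansive extension to the whole space.*

We fix $L,\lambda>0$ with $\mu:=\lambda L<c/2$. A *problem* consists of a closed convex set $C$, a maximal monotone operator $A$ with $D(A)\subset C$, a monotone $L$-Lipschitz mapping $B:C\to E^*$ and a point $u\in C$. We require that $A+B$ is maximal, that $\|u\|\le1$, and that $A+B$ has a zero of norm at most $1$. Maximality is automatic when $C=E$ and when $A$ is the normal cone of $C$ [13].

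Let $W_n$ be the supremum of $r_n$ over all problems. Let $W_n^0$ be the supremum of $\|Bx_n\|$ over the problems with $C=E$, $A=0$ and

$$\langle x-y,Bx-By\rangle\ge L^{-1}\|Bx-By\|^2\quad(x,y\in E).\tag{3}$$

By *weights* we mean a nonincreasing sequence $\{\alpha_n\}\subset(0,1]$ with limit $0$. Define

$$\tau_1=0,\qquad\tau_{n+1}=(1-\alpha_n)\tau_n+1,\qquad\theta_n=\tau_{n+1}-\tau_n=1-\alpha_n\tau_n.$$

We write $\hat\theta_n$ for the sequence $\theta_n$ associated with the weights $\alpha_n/2$. Direct computation gives

$$\theta_{n+1}=(1-\alpha_n)\theta_n+(\alpha_n-\alpha_{n+1})\tau_{n+1},\tag{4}$$

$$\theta_N=\prod_{l<N}(1-\alpha_l)+\sum_{n<N}(\alpha_n-\alpha_N)\prod_{n<l<N}(1-\alpha_l).\tag{5}$$

Hence $0\le\theta_n\le1$, the sequence $\{\tau_n\}$ is nondecreasing, and $\tau_n\le\min\{n,1/\alpha_n\}$. Also $\tau_n\to\infty$, since otherwise $\theta_n\to1$.

**Lemma 2.4.** (i) *Condition* (H) *implies $\theta_n\to0$ and $\hat\theta_n\to0$. Conversely, $\theta_n\to0$ implies* (H).

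(ii) *If $\alpha_n=an^{-\gamma}$ for large $n$, where $a>0$ and $0<\gamma\le1$, then $n^{1-\gamma}\theta_n$ and $n^{1-\gamma}\hat\theta_n$ have finite positive limits.*

*Proof.* (i) Assume (H), put $n_1=1$ and $n_{i+1}=n_i+\lceil1/\alpha_{n_i}\rceil$, and fix $h\in\mathbb N$. For $n_i\le n<n_{i+1}$ and $m=n_{i-h}$, we have $\alpha_m/\alpha_n\to1$ and $(n-m)\alpha_m\ge h$. Therefore

$$\alpha_n\tau_n\ge\frac{\alpha_n}{\alpha_m}\big(1-(1-\alpha_m)^{n-m}\big)\ge(1-o(1))(1-e^{-h}).$$

Since $h$ is arbitrary, $\theta_n\to0$. The same argument applies to $\alpha_n/2$. Conversely, $\theta_n\to0$ gives $\alpha_n\tau_n\to1$ and $\tau_{n+\lceil1/\alpha_n\rceil}-\tau_n=o(1/\alpha_n)$, and (H) follows.

(ii) It suffices to treat $\theta_n$. If $\gamma=1$, then for large $n$ each step multiplies $\tau_n-n/(1+a)$ by $1-a/n$. Thus $\theta_n\to1/(1+a)$. If $\gamma<1$, then (H) holds and $\alpha_n\tau_n\to1$. By (4), $\psi_n=n\alpha_n\theta_n$ satisfies

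$$\psi_{n+1}=(1-\alpha_n+O(1/n))\psi_n+(\gamma+o(1))\alpha_n.$$

Since $1/n=o(\alpha_n)$, we obtain $\psi_n\to\gamma$. □

## 3. A main result

Let $1<p<2$, $q=p/(p-1)$ and $\Phi(s)=|s|^{q-2}s$. Acting pointwise, $\Phi$ maps $L_q$ into $L_p$. Since $q>2$, Hölder's inequality shows that its derivative is bounded and uniformly continuous on bounded sets. For a function $f$ on a finite disjoint union $\Omega_0$ of real lines, we put $f_t=f(\cdot-t)$ and $\dot f_t=\frac d{dt}f_t$.

**Lemma 3.1.** *There are $\Omega_0$, $f\in C_c^\infty(\Omega_0)$ and $t_*>0$ with the following properties. The function $k(t)=\langle\Phi(f),f_t\rangle$ satisfies $k(0)=1$ and $k'(0)=0$, and vanishes outside $(-t_*,t_*)$. The function*

$$\Gamma(t)=-k'(t)-e^tk'(-t)$$

*satisfies, for some $\kappa_*>0$,*

$$\inf_{0<t\le t_1}\Gamma(t)/t^2>0\quad(0<t_1<t_*),\qquad\Gamma(t)\ge\kappa_*t|k'(-t)|\quad(t\ge0).\tag{6}$$

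*Proof.* For $f\in C_c^\infty(\mathbb R)$, let $k_f(t)=\int\Phi(f(s))f(s-t)\,ds$. This function is smooth and $k_f'(0)=0$. The finite sums of such functions form a convex cone $\mathcal K$, which is invariant under reflection and dilation. Each element of $\mathcal K$ is realized on some $\Omega_0$. Put $Ok(t)=k(-t)-k(t)$. Reflection changes the sign of $Ok$, so $O\mathcal K$ is a linear space.

(a) *There is an even $k_0\in\mathcal K$, supported in $[-1,1]$, with $\int_0^1k_0<0$ and $k_0'(t)>0$ for $t<1$ close to $1$.*

Let $\varphi(s)=\exp(-1/(s(1-s)))$ on $(0,1)$ and $\varphi=0$ elsewhere. Take $a$ with $a^{q-2}>2$, and put $f(s)=a\varphi(4as)-\varphi(2s-1)$. Then $\int f<0<\int\Phi(f)$. So $k_0(t)=k_f(t)+k_f(-t)$ satisfies $\int_0^1k_0=\int f\int\Phi(f)<0$.

Just to the right of $0$ we have $f>0$ and $f'>0$. Just to the left of $1$ we have $f<0$ and $f'>0$. Hence both terms of

$$k_0'(t)=-\int_t^1\Phi(f(s))f'(s-t)\,ds+\int_0^{1-t}\Phi(f(s))f'(s+t)\,ds$$

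are positive for $t<1$ close to $1$.

(b) *There is $k_2\in\mathcal K$, with compact support in $(-1,1)$, for which $k_2'''(0)$ has any prescribed value.*

Take $f=f_0+\eta\psi$, where $f_0$ is even with small support and equals $1$ near $\operatorname{supp}\psi$, and $\int(\psi')^3\ne0$. For small $\eta>0$,

$$k_f'''(0)=\int\Phi'(f)f'f''=-\frac{\eta^3}2\int\Phi''(1+\eta\psi)(\psi')^3\ne0.$$

Now multiply by a positive constant, and reflect if necessary.

(c) *Every $\psi\in C_c^\infty(0,1)$ is a $C^1$-limit of functions $Ok|_{[0,\infty)}$ supported in a fixed compact subset of $(0,1)$, where each $k\in\mathcal K$ has compact support in $(-1,1)$.*

Let $\varphi\ge0$ now be an even bump supported in $[-b,b]$, with $\int k_\varphi=1$. For $2b<a<1-2b$ and $f=\varphi+2\varphi(\cdot-a)$, we have

$$k_f(t)=(1+2^q)k_\varphi(t)+2k_\varphi(t+a)+2^{q-1}k_\varphi(t-a).$$

Thus $Ok_f(t)=(2-2^{q-1})k_\varphi(t-a)$ for $t\ge0$, and the coefficient is nonzero. For small $b$, the Riemann sums of $\psi*k_\varphi$ therefore have the required form. They converge in $C^1$ to $\psi*k_\varphi$, which converges in $C^1$ to $\psi$ as $b\to0$.

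(d) We have $(Ok_2)'(t)=-k_2'''(0)t^2+O(t^4)$. By (b), we can choose $k_2$ so that $G_2(t)=(Ok_2)'(t)+tk_0'(t)$ satisfies $\lim_{t\to0}G_2(t)/t^2>0$. By (a), $G_2$ is also positive near $1$, and $\int_0^1G_2=-\int_0^1k_0>0$.

So there is a smooth $G_3>0$ on $(0,1)$ that equals $G_2$ near both ends and has the same integral. Apply (c) to $\psi(t)=\int_0^t(G_3-G_2)$ and add the resulting element to $k_2$. This gives $k_1\in\mathcal K$, with compact support in $(-1,1)$, such that

$$G(t)=(Ok_1)'(t)+tk_0'(t)>0\quad(0<t<1),\qquad\lim_{t\to0}G(t)/t^2>0.$$

Put $k=k_0+\eta k_1$. Uniformly for $0\le t\le1$,

$$-k'(t)-e^{\eta t}k'(-t)=\eta(Ok_1)'(t)+(e^{\eta t}-1)\big(k_0'(t)-\eta k_1'(-t)\big)=\eta G(t)+O(\eta^2t^2).$$

Choose $a<1$ such that $\operatorname{supp}k_1\subset(-a,a)$ and $k_0'>0$ on $[a,1)$. For a small fixed $\eta>0$, the left side is at least a positive multiple of $t^2$ on $[0,a]$. On $[a,1)$ it equals $(e^{\eta t}-1)|k'(-t)|>0$. Since $|k'(-t)|=O(t)$, replacing $k(t)$ by $k(t/\eta)/k(0)$ proves the lemma with $t_*=\eta$. □

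We fix this $f$. We also fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[1/2,\infty)$. Let $|\cdot|$ be a multiple of the Hilbert norm of $H^1(\Omega_0)$ such that $\|\cdot\|_q\le|\cdot|$. For an integer $M\ge4$ and $s\ge1$, put

$$R(s)=\chi(s/M)\big(1-s^{-1/2}+s/M\big),\qquad\zeta(s)=R(s)f_{\log s}.$$

Write $\nabla a_j=a_{j+1}-a_j$. We sample $\zeta$ in two ways:

- **Case I:** $v_j=\zeta(j+1)-\zeta(j)$ and $w_j=\zeta(j)$.
- **Case II:** $v_j=\zeta(j)-\zeta(j-1)$ and $w_j=\zeta(j)-\nu_jv_{j+1}$, where $1\le\nu_j\le2$ and $|\nabla\nu_j|\le1/j$.

In both cases $w_j=v_j=0$ for $j\ge M$. Let $K$ denote constants depending only on $p$. The derivatives of $R$ and $\zeta$ of order $a\le3$ are bounded by $Ks^{-a}$, so

$$
\begin{aligned}
\|w_j-\zeta(j)\|_q&\le Kj^{-1},&\|\nabla(w_j-\zeta(j))\|_q&\le Kj^{-2},\\
|v_j-\zeta'(j)|&\le Kj^{-2},&|\nabla(v_j-\zeta'(j))|&\le Kj^{-3}.
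\end{aligned}\tag{7}
$$

**Lemma 3.2.** *There are $\varepsilon,\kappa_0,K_0>0$, depending only on $p$, with the following property. Let $\Lambda>0$, let $j_0$ be sufficiently large in terms of $p$ and $\Lambda$, and let $M\ge j_0^2$. Suppose that $X_j,Q_j\in[1/2,2]$ for $j_0\le j\le j_0+M$, with $|\nabla X_j|,|\nabla Q_j|\le\varepsilon/j$. Then, in both cases and for $j_0\le i<j\le j_0+M$,*

$$
\begin{aligned}
&\langle X_i\Phi(w_i)-X_j\Phi(w_j),\,Q_iv_i-Q_jv_j\rangle\\
&\qquad\ge\Lambda|Q_iv_i-Q_jv_j|^2+\frac{\kappa_0}M\|w_i-w_j\|_q^2-K_0\frac{(j-i)^2}{M^3}.
\end{aligned}\tag{8}
$$

*Proof.* Let $\Sigma$ be the left side and $t=\log(j/i)$. Summing increments and using (7), we get

$$\|w_i-w_j\|_q+\|X_i\Phi(w_i)-X_j\Phi(w_j)\|_p+i|Q_iv_i-Q_jv_j|\le K\min\{t,1\}.\tag{9}$$

Fix $t_1<t_*$ such that $|k(\pm t)|\le10^{-3}$ for $t\ge t_1$. We shall take $\varepsilon\le e^{-t_*}/8$ small, $\kappa_0\le1$ small, and $j_0\ge\max\{\varepsilon^{-2},\Lambda\}$ large.

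If $i\ge\varepsilon M$, then $t\le(j-i)/(\varepsilon M)$. By (9), $|\Sigma|$ and the first two terms on the right of (8) are at most $K\varepsilon^{-3}(j-i)^2/M^3$. So (8) holds for large $K_0$.

Assume from now on that $i<\varepsilon M$. If $t\le t_*$, then $j\le M/4$. In that case $R'$ is positive and decreasing on $[i,j]$, and there

$$|R(s)-1|+sR'(s)+s^2|R''(s)|\le K\varepsilon.\tag{10}$$

Put $g_s=\Phi(f_s)$, so that $\langle g_a,f_b\rangle=k(b-a)$ and $\langle g_a,\dot f_b\rangle=k'(b-a)$.

*Suppose $t\le t_1$.* By (7) and (10), for $i\le l\le j$ the vector $w_l-f_{\log l}$ has norm at most $K\varepsilon$ and increments at most $K\varepsilon/l$. The increments of $v_l-\dot f_{\log l}/l$ are at most $K\varepsilon/l^2$. The uniform continuity of $\Phi'$ now gives

$$
\begin{aligned}
X_i\Phi(w_i)-X_j\Phi(w_j)&=X_i(g_{\log i}-g_{\log j})+o(1)\,t,\\
Q_iv_i-Q_jv_j&=Q_i(\dot f_{\log i}/i-\dot f_{\log j}/j)+o(1)\,t/i,
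\end{aligned}
$$

where $o(1)\to0$ in norm, uniformly, as $\varepsilon\to0$. Consequently

$$\Sigma=X_iQ_i\Gamma(t)/j+o(1)\,t^2/i.$$

By (6), $\Sigma\ge t^2/(Ki)$ for small $\varepsilon$. By (9), the right side of (8) is at most $K(\Lambda/j_0+\varepsilon)t^2/i$. So (8) holds.

*Suppose $t>t_1$.* Put $Y_l=X_lR(l)^{q-1}$. By (7), for $a,b\in\{i,j\}$,

$$\langle X_a\Phi(w_a),Q_bv_b\rangle=Y_aQ_b\Big(R'(b)k(\log\tfrac ba)+\frac{R(b)}bk'(\log\tfrac ba)\Big)+O(i^{-2}).$$

If $t\ge t_*$, the main terms with $a\ne b$ vanish.

If $t<t_*$, their parts containing $k'$ contribute to $\Sigma$ the amount

$$\frac{Y_iQ_jR(j)}j\big(-k'(t)-\vartheta k'(-t)\big),\qquad\vartheta=e^t\frac{Y_jQ_iR(i)}{Y_iQ_jR(j)}.$$

This is nonnegative by (6), because $|\vartheta-e^t|\le K\varepsilon t$. For small $\varepsilon$ we have $1/8\le Y_aQ_b\le8$, so their parts containing $k$ have total modulus at most $16\cdot10^{-3}R'(i)$.

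In either case,

$$\Sigma\ge\tfrac1{10}R'(i)+Y_jQ_jR'(j)-Ki^{-2},\qquad R'(i)=\tfrac12i^{-3/2}+M^{-1}.$$

The second term is nonnegative if $j\le M/4$. Otherwise $j-i\ge M/8$, and this term is at least $-K(j-i)^2/M^3$. By (9), the first two terms on the right of (8) total at most $K\Lambda i^{-2}+K\kappa_0/M$. Taking $\kappa_0$ small and $j_0$ large proves (8). □

We can now estimate the residual from both sides.

**Theorem 3.3.** (i) *For any weights there is $K_1>0$ such that*

$$W_n\le K_1(\alpha_n+\hat\theta_n)\quad(n\in\mathbb N).$$

*The same bound holds for $\|Bx_n\|$ in every problem with $C=E$ and $A=0$. If $\alpha_1\le1/2-\mu/c$, then $K_1$ can be taken independent of the weights.*

(ii) *Suppose that $E$ satisfies* (P). *There is $\kappa\in(0,1]$, independent of the weights, such that*

$$W_N\ge\kappa/\tau_N\quad(N\ge2),\tag{11}$$

*and*

$$W_N\ge\kappa M\theta_m/\tau_m\tag{12}$$

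*whenever $m\le N$ and $M=N+1-m$ satisfy*

$$M\le\kappa\tau_m,\qquad\theta_n\sqrt{N+1-n}\le2\theta_m\sqrt M\quad(m\le n\le N).\tag{13}$$

*If $E=L_p[0,1]$ with $1<p<2$, the same statements hold for $W_N^0$.*

*Proof of* (i). Fix $N$. By maximality, there is $z$ with $\alpha_N(Ju-Jz)\in\lambda(A+B)z$. Let $z_*$ be a zero of $A+B$ with $\|z_*\|\le1$. Monotonicity and (2) give $\phi(z_*,z)\le\phi(z_*,u)\le4$. Hence $\|z\|\le3$ and $\|Ju-Jz\|\le4$.

Put $d_n=x_n-x_{n-1}$, $h_n=\lambda(Bx_n-Bx_{n-1})$ and

$$V_n=\phi(z,x_n)-2\langle x_n-z,h_n\rangle+\tfrac c2\|d_n\|^2.$$

Since $\|h_n\|\le\mu\|d_n\|$ and $\mu<c/2$, Theorem 2.1 gives $V_n\ge\frac12\phi(z,x_n)\ge\frac c2\|x_n-z\|^2$. By (1),

$$(1-\alpha_n)Jx_n+\alpha_nJu-Jx_{n+1}+h_{n+1}-h_n\in\lambda(A+B)x_{n+1}.$$

Monotonicity at $x_{n+1}$ and $z$, together with (2), yields

$$
\begin{aligned}
&\phi(z,x_{n+1})+(1-\alpha_n)\phi(x_{n+1},x_n)+\alpha_n\phi(x_{n+1},z)-2\langle x_{n+1}-z,h_{n+1}\rangle\\
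&\qquad\le(1-\alpha_n)\phi(z,x_n)-2\langle x_{n+1}-z,h_n\rangle+8|\alpha_n-\alpha_N|\,\|x_{n+1}-z\|.
\end{aligned}
$$

Writing $x_{n+1}-z=(1-\alpha_n)(x_n-z+d_{n+1})+\alpha_n(x_{n+1}-z)$, we have

$$
\begin{aligned}
-2\langle x_{n+1}-z,h_n\rangle\le{}&-2(1-\alpha_n)\langle x_n-z,h_n\rangle\\
&+\mu\big((1-\alpha_n)\|d_{n+1}\|^2+\alpha_n\|x_{n+1}-z\|^2+\|d_n\|^2\big).
\end{aligned}
$$

Let $n_0$ be the first index with $\alpha_{n_0}\le1/2-\mu/c$. For $n\ge n_0$ we have $(1-\alpha_n)(c-\mu)\ge c/2$ and $\mu\le(1-\alpha_n)c/2$. Therefore

$$V_{n+1}\le(1-\alpha_n)V_n+8\sqrt{2/c}\,|\alpha_n-\alpha_N|\sqrt{V_{n+1}},$$

and hence

$$\sqrt{V_{n+1}}\le(1-\alpha_n/2)\sqrt{V_n}+8\sqrt{2/c}\,|\alpha_n-\alpha_N|.$$

The Lipschitz continuity of $(J+\lambda A)^{-1}$ gives

$$c\|x_{n+1}-z_*\|\le\|x_n\|+2+\mu\|x_n-z_*\|+\mu\|d_n\|.$$

So $V_1,\dots,V_{n_0}$ are bounded in terms of $c$ and $n_0$ alone. Using (5) for the weights $\alpha_n/2$, we obtain $\sqrt{V_N}\le K_2\hat\theta_N$, where $K_2$ depends only on $c$ and $n_0$.

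Finally, let $y=J_\lambda^AJ^{-1}(Jx_N-\lambda Bx_N)$ and $\omega=\mu\|x_N-z\|+4\alpha_N$. Monotonicity of $A$ at $y$ and $z$ gives

$$\phi(z,y)+\phi(y,x_N)\le\phi(z,x_N)+2\omega\|y-z\|.$$

Thus $cr_N^2\le2V_N+\omega^2/c$. If $C=E$ and $A=0$, we also have $\lambda\|Bx_N\|\le\omega$. This proves (i).

*Proof of* (ii). For (11), take a unit vector $e$ and put $u=e$, $A=0$, $\beta=\mu/\tau_N$ and

$$\lambda Bx=\min\{\beta,\ \mu(\langle x,Je\rangle+1)\}\,Je.$$

Then (3) holds, $B(-e)=0$, and $x_n=(1-\beta\tau_n)e$ for $1\le n\le N$. So $r_N=\lambda\|Bx_N\|=\beta$.

For (12), take $p$ from Theorem 2.2, or the given $p$ if $E=L_p[0,1]$. Put $\delta=M\theta_m/\tau_m\le\kappa$. The constants will be chosen in this order: a large $S$ depending on $p$; then $\Lambda=S^{q-2}/\mu$; then $j_0$ from Lemma 3.2; then a large $M_0\ge\max\{j_0^2,4/\mu\}$; and finally a small $\kappa\le1/(2S)$.

Since $\tau_N\le2\tau_m$, the example above proves (12) when $M\theta_m<M_0$. So we assume $M\theta_m\ge M_0$. Then $M\ge M_0$, and for $n\ge m$,

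$$\alpha_n\le1/\tau_m\le\min\{\kappa/M,\ \delta/M_0\}.\tag{14}$$

**Step 1. The trajectory.** We work in $L_p(\Omega)$, where $\Omega$ is the disjoint union of $[0,1]$ and $\Omega_0$. This space is isometric to $L_p[0,1]$. Let $e$ be the indicator function of $[0,1]$.

For $m\le n\le N+1$ we write $j=j_0+N+1-n$, so that $j_0\le j\le j_0+M\le2M$. Let $P_n=\prod_{m\le l<n}(1-\alpha_l)$. In Case I put $Q_j=P_n$. In Case II put

$$\nu_j=\frac1{1-2\alpha_n},\qquad Q_j=\frac{P_{n+2}}{1-2\alpha_{n+1}}.$$

Define

$$\beta=\frac{1-S\delta}{\tau_m},\qquad\beta_n=\beta-\frac{\delta}{8M^2}\max\{n-m,0\},$$

$$\xi_n=\sigma_ne+\delta P_nw_j,\qquad b_n=\beta_ne+\delta Q_jv_j\qquad(0\le n\le N+1).$$

The second summands vanish for $n=m$ and are omitted for $n<m$. We put $\sigma_0=\sigma_1=1$ and determine the other $\sigma_n$ from the $e$-component of

$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_ne-\begin{cases}b_{n+1}&\text{in Case I},\\2b_n-b_{n-1}&\text{in Case II},\end{cases}\qquad(1\le n\le N).\tag{15}$$

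The $\Omega_0$-component of (15) holds as well. In Case I this is immediate. In Case II it follows from $Q_{j+1}=P_{n+1}\nu_j$ and $2Q_j=P_{n+1}(1+\nu_{j-1})$.

For $1\le n\le m$ we have $\sigma_n=1-\beta\tau_n$, so $\sigma_m=S\delta$. For $n\ge m$, the difference $\eta_n=\sigma_n-(1-\beta\tau_n)$ satisfies $\eta_m=0$ and

$$0\le\eta_{n+1}-(1-\alpha_n)\eta_n\le\delta/(8M).$$

Hence $0\le\eta_n\le\delta/8$ and, by (14), $|\nabla\eta_n|\le\delta/(8M)$.

Now $\sigma_n-\sigma_{n+1}=\beta\theta_n-\nabla\eta_n$ and $1/2\le\beta\tau_m\le1$. Also $\theta_n\ge P_n\theta_m\ge\theta_m/2$ by (4). Together with (13) and $M\ge j_0^2$, this gives

$$\frac\delta{8M}\le\sigma_n-\sigma_{n+1}\le\frac{3\delta}{\sqrt{M(N+1-n)}}\le\frac{6\delta}j\qquad(m\le n\le N).\tag{16}$$

Summing the middle bound, we get $(S-6)\delta\le\sigma_n\le S\delta$ for $m\le n\le N+1$.

Put $x_n=J^{-1}\xi_n=\|\xi_n\|_q^{2-q}\Phi(\xi_n)$. For $n\le m$ this is $\sigma_ne$. For $n\ge m$, put $a_n=\delta P_n\|w_j\|_q\le K\delta$. Then

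$$x_n=s_ne+S^{2-q}\delta X_j\Phi(w_j),$$

where

$$s_n=\sigma_n^{q-1}(\sigma_n^q+a_n^q)^{(2-q)/q},\qquad X_j=\big(S\delta/\|\xi_n\|_q\big)^{q-2}P_n^{q-1}.$$

By (7), (14) and (16), each of $X_j$, $Q_j$, $\nu_j$ is within $K(S^{-1}+\kappa)$ of $1$ and has increments at most $K(S^{-1}+\kappa)/j$. So Lemma 3.2 applies when $S$ is large and $\kappa$ is small.

**Step 2. The interpolation inequality.** Give $\mathcal H=\mathbb Re\oplus H^1(\Omega_0)$ the Hilbert norm $|se+v|^2=s^2+|v|^2$, which dominates the $L_q$ norm. We claim that any two of the pairs $(x_n,b_n)$, $0\le n\le N+1$, and $(-e,0)$ satisfy

$$\langle x-x',b-b'\rangle\ge\mu^{-1}|b-b'|^2.\tag{17}$$

First let $m\le n'<n\le N+1$, with corresponding indices $j>i$. Put $\rho=(n-n')/M$ and $\omega=\|w_i-w_j\|_q$. Then $|a_n-a_{n'}|\le\delta(\omega+K\rho)$.

On the region $\sigma\ge(S-6)\delta$, $0\le a\le K\delta$, consider the function $\sigma^{q-1}(\sigma^q+a^q)^{(2-q)/q}$. For large $S$, its derivative in $\sigma$ is at least $1/2$, and its derivative in $a$ has modulus at most $KS^{1-q}$. So (16) gives

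$$s_{n'}-s_n\ge\delta\rho/16-KS^{1-q}\delta(\omega+\rho).$$

Since $\beta_{n'}-\beta_n=\delta\rho/(8M)$, inequality (8) yields

$$
\begin{aligned}
\langle x_n-x_{n'},b_n-b_{n'}\rangle\ge{}&\frac{\delta^2}M\Big(\frac{\rho^2}{128}-KS^{1-q}\rho(\omega+\rho)+S^{2-q}(\kappa_0\omega^2-K_0\rho^2)\Big)\\
&+\frac{\delta^2}\mu|Q_iv_i-Q_jv_j|^2.
\end{aligned}
$$

We have $KS^{1-q}\rho\omega\le S^{2-q}\kappa_0\omega^2+K^2\kappa_0^{-1}S^{-q}\rho^2$. As $q>2$, the bracket is at least $\rho^2/256$ once $S$ is large in terms of $p$. The first term is then at least $\frac M4(\beta_n-\beta_{n'})^2$, and (17) follows from $M\ge4/\mu$.

If $n,n'\le m$, then $b_n=b_{n'}$ and (17) is trivial. If $n'<m<n$, replacing $m$ by $n'$ leaves the right side of (17) unchanged and adds $(\sigma_{n'}-\sigma_m)(\beta-\beta_n)\ge0$ to the left side.

It remains to compare $(x_n,b_n)$ with $(-e,0)$. We have $3/(8\tau_m)\le\beta_n\le1/\tau_m\le\mu/4$. For $n\le m$, this gives $(\sigma_n+1)\beta\ge\beta^2/\mu$. For $n>m$, apply (8) to the indices $j$ and $j_0+M$. Taking $S$ so large that $K_0S^{2-q}\le1/8$, and using $\delta^2/M\le1/\tau_m$, we get

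$$\langle x_n+e,b_n\rangle\ge\frac{3}{8\tau_m}-\frac1{8\tau_m}+\frac{\delta^2}\mu|Q_jv_j|^2\ge\frac{|b_n|^2}\mu.$$

This proves (17).

**Step 3. The last step is large.** Since $M\ge j_0^2$,

$$\zeta(j_0+1)-\zeta(j_0)=j_0^{-1}\dot f_{\log j_0}+O(j_0^{-3/2}),\qquad|P_N-P_{N+1}|\le j_0^{-2}.$$

We take $j_0$ large and look at the $\Omega_0$-components. This gives $\kappa_1>0$, depending only on $p$ and $j_0$, such that

$$\|\xi_N-\xi_{N+1}\|_q\ge\kappa_1\delta\ \text{ in Case I},\qquad\|b_N\|_q\ge\kappa_1\delta\ \text{ in Case II}.$$

Also $\|\xi_N\|_q,\|\xi_{N+1}\|_q\le2S\delta\le1$. The duality mapping of $L_p$ is homogeneous and uniformly continuous on bounded sets. So in Case I we have $\|x_N-x_{N+1}\|_p\ge\kappa_2\delta$, where $\kappa_2>0$ depends only on $p$, $S$ and $j_0$.

**Step 4. The operator in $L_p$.** We use Case II. Let $\iota:\mathcal H\to L_q(\Omega)$ be the inclusion. By (17), the assignment $\iota^*x_n\mapsto b_n/\mu$, $-\iota^*e\mapsto0$ is well defined and firmly nonexpansive. Extend it to $\Psi:\mathcal H\to\mathcal H$ by Theorem 2.3, and put $B=L\,\iota\Psi\iota^*$.

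Then $B$ satisfies (3), $B(-e)=0$ and $\lambda Bx_n=b_n$. By (15), the $x_n$ are the iterates (1) for $A=0$ and $u=e$. Hence $W_N^0\ge\kappa_1\delta/\lambda$ in $L_p[0,1]$.

**Step 5. The operator in $E$.** We use Case I. Let $Y$ be the span of $e,x_0,\dots,x_{N+1}$ in $L_p(\Omega)$, and let $J_Y$ be its duality mapping. By (17), some maximal monotone $A_0\subset Y\times Y^*$ contains $(-e,0)$ and all the pairs $(x_n,\lambda^{-1}b_n|_Y)$. By (15), the $x_n$ are the iterates (1) in $Y$ for $A_0$, $B=0$ and $u=e$.

By Theorem 2.2, there are linear maps $U_l:Y\to E$, $l\ge2$, with $(1-1/l)\|y\|\le\|U_ly\|\le\|y\|$. The mappings $J_l=U_l^*JU_l$ are the gradients of the convex functions $\frac12\|U_l\cdot\|^2$. They converge to $J_Y$ uniformly on bounded sets [14, Theorem 25.7].

The mappings $(J_l+\lambda A_0)^{-1}$ are $(4/c)$-Lipschitz. They therefore converge pointwise to $(J_Y+\lambda A_0)^{-1}$. By induction, the iterates $x_n^{(l)}$ computed with $J_l$ converge to $x_n$ for each $n\le N+1$.

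Let $A\subset E\times E^*$ be a maximal monotone extension of $\{(U_ly,x^*):U_l^*x^*\in A_0y\}$. Then $0\in A(-U_le)$ and

$$(J+\lambda A)^{-1}=U_l(J_l+\lambda A_0)^{-1}U_l^*.$$

So the problem with $C=E$, this $A$, $B=0$ and $u=U_le$ has the iterates $U_lx_n^{(l)}$. Since $(J+\lambda A)^{-1}$ is $(1/c)$-Lipschitz, its residual satisfies

$$r_N\ge\|U_lx_N^{(l)}-U_lx_{N+1}^{(l)}\|-\frac{\alpha_N}c\big(1+\|U_lx_N^{(l)}\|\big).$$

Letting $l\to\infty$ and using (14), we obtain

$$W_N\ge\kappa_2\delta-\frac{2\delta}{cM_0}\ge\frac{\kappa_2\delta}2$$

for large $M_0$. Decreasing $\kappa$ if necessary completes the proof. □

## 4. Deduced results

Theorems 4.1–4.3 use only the estimates of Theorem 3.3. So for $E=L_p[0,1]$, $1<p<2$, they also hold with $W_n^0$ in place of $W_n$. We begin with power weights.

**Theorem 4.1.** *Let the weights satisfy $\alpha_n=an^{-\gamma}$ for large $n$, where $a>0$ and $0<\gamma\le1$. Then*

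$$W_n=O\big(n^{-\min\{\gamma,1-\gamma\}}\big).$$

*If $E$ satisfies* (P), *then also $\liminf_nn^{\min\{\gamma,1-\gamma\}}W_n>0$.*

*Proof.* The upper estimate follows from Theorem 3.3(i) and Lemma 2.4(ii). Under (P), (11) gives $W_N\ge\kappa\alpha_N$.

For large $N$, put $M=\lfloor\kappa\tau_N/2\rfloor$ and $m=N+1-M$. Then $\tau_m\ge\tau_N/2$ and $m\ge N/2$. By Lemma 2.4(ii), $\theta_n\le2\theta_m$ for $m\le n\le N$. So (13) holds and $W_N\ge\kappa^2\theta_m/4$, which has order $N^{\gamma-1}$. □

Next we characterize the weights for which there is a uniform rate.

**Theorem 4.2.** *If the weights satisfy* (H), *then $W_n\to0$. If $E$ satisfies* (P), *the converse holds.*

*Proof.* The first assertion follows from Theorem 3.3(i) and Lemma 2.4(i).

Assume (P), and let $m_0$ satisfy $\kappa\tau_{m_0}\ge1$. Choose $m\ge m_0$ with $2\theta_m\ge\sup_{n\ge m_0}\theta_n$. Then (13) holds with $M=\lfloor\kappa\tau_m\rfloor$ and $N=m+M-1$, so (12) gives

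$$\sup_{n\ge m_0}\theta_n\le4\kappa^{-2}\sup_{n\ge m_0}W_n.\tag{18}$$

Thus $W_n\to0$ implies $\theta_n\to0$, and (H) follows from Lemma 2.4(i). □

We now optimize over the weights, first for all indices together and then for a single index.

**Theorem 4.3.** *Suppose that $E$ satisfies* (P).

(i) *For all weights, $\limsup_n\sqrt n\,W_n\ge\kappa^{3/2}/3$. Hence the order $n^{-1/2}$, attained by $\alpha_n=n^{-1/2}$, is optimal.*

(ii) *For large $N$, the infimum of $W_N$ over all weights lies between two positive constant multiples of $(\log N)/N$.*

*Proof.* (i) Suppose that $W_n\le\varepsilon/\sqrt n$ for all large $n$. By (11), $\tau_n\ge\kappa\sqrt n/\varepsilon$ for large $n$. By (18), $\theta_n\le4\varepsilon/(\kappa^2\sqrt n)$ for large $n$, so $\tau_n\le8\varepsilon\kappa^{-2}\sqrt n+O(1)$. Hence $\varepsilon^2\ge\kappa^3/8$.

(ii) If $\alpha_n=2(\log N)/N$ for $n\le N$, then $\hat\theta_N=(1-(\log N)/N)^{N-1}\le2/N$. Theorem 3.3(i) gives the upper estimate.

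For the lower estimate, take any weights and put $T=\tau_N$. By (11), we may assume $T>64N/\log N$. Put $M=\lfloor\kappa T/2\rfloor$ and $m=N+1-M$, so that $\tau_m\ge T/2$. Let $m_1\in[m,N]$ maximize $\theta_n\sqrt{N+1-n}$. Then (13) holds for $m_1$. Since $\theta_{m_1}\le1$,

$$W_N\ge\kappa(N+1-m_1)\theta_{m_1}^2/T\ge\kappa M\theta_m^2/T\ge\kappa^2\theta_m^2/4.$$

Let $m_0$ be the first index with $\tau_{m_0}\ge T/4$. Then $\sum_{m_0\le n<m}\theta_n\ge T/8$, so $\theta_l\ge T/(8N)$ for some $l\in[m_0,m)$. Moreover $\alpha_n\le4/T$ for $n\ge m_0$. By (4),

$$\theta_m\ge\frac T{8N}(1-4/T)^N\ge\frac T{8N}e^{-8N/T}\ge\frac{8N^{-1/8}}{\log N}.$$

Thus $W_N\ge16\kappa^2N^{-1/4}(\log N)^{-2}$, which exceeds $(\log N)/N$ for large $N$. □

The problems constructed so far depend on $N$. In a suitable space, a single problem can be arbitrarily slow.

**Theorem 4.4.** *Let $1<p<2$, let $E$ be the $\ell_2$-sum of countably many copies of $L_p[0,1]$, and let $\alpha_n=1/n$. For every positive sequence $\varepsilon_n\to0$, there is a problem with $C=E$, $A=0$ and $B$ satisfying* (3) *such that $\{x_n\}$ converges strongly to a zero of $B$, but*

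$$\limsup_{n\to\infty}\|Bx_n\|/\varepsilon_n=\infty.$$

*Proof.* The space $E$ is uniformly smooth, and it satisfies Theorem 2.1 with the same constants $c$ as $L_p[0,1]$. Its duality mapping acts coordinatewise.

By Theorem 4.1 for $W_n^0$, there are $\kappa'>0$ and indices $N_l\to\infty$ with $\varepsilon_{N_l}\le4^{-l}$ that have the following property. For each $l$, some problem $(B_l,u_l)$ in $L_p[0,1]$, with $A=0$ and (3), has $\|B_lx_{N_l}\|\ge\kappa'$. Put

$$B(y_l)_l=\big(2^{-l}B_l(2^ly_l)\big)_l,\qquad u=(2^{-l}u_l)_l.$$

If $z_l$ is a zero of $B_l$ with $\|z_l\|\le1$, then $(2^{-l}z_l)_l$ is a zero of $B$ of norm at most $1$. It follows that $B$ maps $E$ into $E^*$ and satisfies (3).

By homogeneity of $J$, the $l$-th coordinate of $x_n$ is $2^{-l}$ times the $n$-th iterate of the $l$-th problem. Hence $\|Bx_{N_l}\|/\varepsilon_{N_l}\ge2^l\kappa'$. Strong convergence follows from [12, Theorem 4.1]. □
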